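# Minimax Regret of Non-Compliant Bandits with an Unknown Link

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a non-compliant bandit, a downstream system may replace the proposed action, and the agent maximizes the product of a compliance probability and a linear reward. Kveton et al. proved an $\tilde O(d\sqrt n)$ regret bound when compliance is exactly logistic and the action sets are diverse. Their leading constant is exponential in the norm of the compliance parameter. We remove both assumptions and move this constant to an additive term. When the link function of the compliance model is unknown and has Hölder smoothness $\beta\ge 3/2$, we show that the minimax regret over $n\ge d^2$ rounds is

$$\tilde\Theta\Big(d\sqrt n+d^{\frac1{4\beta+2}}\,n^{\frac{\beta+1}{2\beta+1}}\Big).$$

The second term is sharp in both $d$ and $n$ for every $\beta>1$. The upper bound holds for any fixed sequence of action sets and is attained in polynomial time.

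## 1 INTRODUCTION

Kveton, Liu, Kruijssen, and Nie [15] introduced contextual bandits whose actions can be overwritten. An action $a\in\mathbb R^d$ complies with probability $g(a)$, has mean reward $f(a)$, and is worth $g(a)f(a)$. For linear $f$ and logistic $g$, their Theorem 1 bounds the regret of `CompUCB` by $\tilde O(\kappa^2d\sqrt n)+\tau$. Here $1/\kappa$ is the smallest relevant slope of the sigmoid, and $\tau$ is the length of a warm-up that needs diverse action sets. They list misspecification as an open issue.

The link function is a natural source of misspecification, because a downstream system has no reason to follow a sigmoid. In a generalized linear bandit, all increasing links rank the actions in the same way. This fails under non-compliance. To choose between a safe action and a more rewarding but riskier one, the agent needs the values of $g$, and thus has to learn the link.

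Three lines of work are closely related. The first assumes a known link. Logistic bandits have $\tilde O(d\sqrt n+\kappa d^2)$ regret [9], with refinements in [3, 5], and zero-inflated bandits [20] multiply two generalized linear models. The second studies single-index bandits with an unknown link [7, 13]. These methods use Stein's identity and need random actions with a known density. The third is semiparametric pricing, which also has a product objective. Tullii et al. [18] prove $\tilde O((dn)^{2/3})$ regret for Lipschitz links, and Gong et al. [12] attain the minimax dependence on $n$ for Hölder links. In pricing, the agent can shift the index by a known amount, which is impossible with arbitrary action sets. On the other hand, these two works need no lower bound on the slope of the link, while we do.

We determine the minimax regret with an unknown link and arbitrary action sets, jointly in $d$ and $n$. For $\beta\ge3/2$, our algorithm `CompElim` has regret

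$$\tilde O\Big(d\sqrt n+d^{\frac1{4\beta+2}}n^{\frac{\beta+1}{2\beta+1}}+\kappa d^2\Big),$$

and we prove that the first two terms are necessary. Therefore, up to logarithmic factors, the rate $d\sqrt n$ survives an unknown link if and only if $n\le d^{4\beta+1}$. The endpoint $\beta=\infty$ contains the setting of [15].

Section 2 defines the problem and Section 3 describes the algorithm. Section 4 states and discusses the bounds, and Section 5 lists open questions. The proofs are in the appendices.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$ and $\|x\|_V^2=x^\top Vx$. The sigmoid is $\mu(z)=1/(1+e^{-z})$ and a dot denotes a derivative. We often use that $\dot\mu\le1/4$ and that $\log\dot\mu$ is $1$-Lipschitz.

### 2.1 Non-Compliant Bandits

Let $\mathcal A$ be a subset of the unit ball of $\mathbb R^d$ and let $n\ge2$. In round $t\in[n]$, the agent sees a finite set $\mathcal A_t\subseteq\mathcal A$ and proposes $A_t\in\mathcal A_t$. It observes a compliance indicator $C_t\sim\mathrm{Ber}(g(A_t))$. If $C_t=1$, it also observes $Y_t=f(A_t)+\varepsilon_t$, where $\varepsilon_t$ is independent $\sigma^2$-sub-Gaussian noise and $f(a)=a^\top\theta_*\in[0,1]$. If $C_t=0$, it observes a replacement action and its reward. Our algorithm ignores this last feedback, while our lower bound allows it. With $r(a)=g(a)f(a)$, the regret is that of [15],

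$$R(n)=\mathbb E\Big[\sum_{t=1}^n\max_{a\in\mathcal A_t}r(a)-r(A_t)\Big].$$

The sequence $(\mathcal A_t)$ is arbitrary and unknown to the agent, but fixed in advance.

### 2.2 Unknown Links

Let $z(a)$ be the log-odds of compliance, so that $g(a)=\mu(z(a))$. We assume that

$$z(a)\in[-B,B],\qquad \gamma(z(a))=a^\top\psi_*\qquad\text{for all }a\in\mathcal A,$$

where the parameter $\psi_*$ and the *link* $\gamma:[-B,B]\to\mathbb R$ are both unknown, and $\|\psi_*\|_2,\|\theta_*\|_2\le S$. The link satisfies $1\le\dot\gamma\le L$ and has *smoothness* $\beta\in(1,\infty]$ in the following sense.

* For $\beta<\infty$, let $k=\lceil\beta\rceil$. The derivatives of orders $1,\dots,k-1$ are bounded by $L$, and $|\gamma^{(k-1)}(y)-\gamma^{(k-1)}(z)|\le L|y-z|^{\beta-k+1}$.
* For $\beta=\infty$, we have $|\gamma^{(j)}|\le j!\,L^j$ for all $j\ge1$.

The agent knows $n$, $\beta$, $\sigma$, and $B,L,S\ge1$. Let $\kappa=1/\dot\mu(B)$, so that $B\le\log\kappa$. The notation $\tilde O$ hides factors that are polynomial in $L$, $\sigma$, and $\log(nd\kappa S)$ for each fixed $\beta$.

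The model of [15] is the case $\gamma(z)=z$, $L=1$, and $\beta=\infty$. For $B=\|\psi_*\|_2+1$, our $\kappa$ is their $1/\dot g_{\min}$. Our bounds do not depend on $|\mathcal A_t|$. Since $r$ is $2S$-Lipschitz, they extend to infinite action sets by discretization.

## 3 ALGORITHM

The main difficulty is to learn $\psi_*$ and $\gamma$ together without paying a factor of $d$ for every local piece of $\gamma$. We first locate $z(a)$ coarsely. Then we compare $a$ with stored actions of similar log-odds, in a way that cancels the local shape of the link.

### 3.1 Algorithm Design

`CompElim` is given in Algorithm 1. Following Auer [4], it filters the actions through levels of increasing accuracy. Each level has its own coarse, fine, and reward *stage*. A stage either passes estimates to the next stage or *claims* the round. In the latter case, it proposes a surviving action and the round ends. Each stage learns only from the rounds that it claims. Ties are broken by a fixed rule.

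**Algorithm 1** `CompElim`: Compliant elimination.

```
for t = 1, ..., n do
    Let all actions in A_t survive and set ĝ(a) ← 1/2
    for i = 1, ..., ⌈(log₂ n)/2⌉ do
        Δ ← 2^(-i)
        Run the coarse, fine, and reward stages of level i, in this order
        As soon as a stage claims the round, go to round t + 1
        Keep the survivors whose ĝ(a) f̂(a) is within 6Δ of the largest
    Propose any surviving action
```

For a sufficiently large constant $K=K(\beta)$, let

$$\iota=K\log(nd\kappa LS),\qquad \eta=\frac1{L^3B\iota^2\sqrt d},\qquad U=2\sqrt{dk}\,(S+2BL).$$

For $\beta<\infty$, let $\nu=\min\{\beta-1,1\}$ and $H=\eta^{1/\nu}$. For $\beta=\infty$, let $H=1/(2L)$ and $k=\lceil\log_2(n/\eta)\rceil$.

We split $[-B,B]$ into $\lceil2B/H\rceil$ equal intervals, called *blocks*. We collect consecutive blocks into $m$ *groups* of $d$ blocks, where the last group may be smaller. Block $j$ has left endpoint $\xi_j$, and the standard basis vector $\mathbf e_j\in\mathbb R^d$ marks its position in its group. For an interval $I$ and $\zeta\in I$, let $p_I(\zeta)=(1,s,\dots,s^{k-1})$, where $s\in[0,1]$ is the relative position of $\zeta$ in $I$.

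### 3.2 Reward Model Estimation

A reward stage runs ridge regression on its compliant rounds,

$$G=S^{-2}I_d+\sum_sC_sA_sA_s^\top,\qquad\hat\theta=G^{-1}\sum_sC_sA_sY_s .$$

Let $\hat f(a)$ be $a^\top\hat\theta$ clipped to $[0,1]$. Let $w(a)=\min\{1,c_\theta\|a\|_{G^{-1}}\}$, where $c_\theta=1+\sigma\sqrt{(d+2)\iota}$. If some survivor has $\hat g(a)w(a)>2\Delta$, the stage claims the round and proposes it. Otherwise it outputs $\hat f$.

### 3.3 Forecaster

Both compliance stages use the following subroutine. It receives *inputs* $X$ with unknown log-odds $z(X)\in[-b,b]$, where $b\in\{1,B\}$. Let $\mathcal Z$ be a grid on $[-b,b]$ that contains both endpoints, has spacing at most $1/(\kappa n)$, and has $O(B\kappa n)$ points. Each pair of an input $X$ and a point $\zeta\in\mathcal Z$ has a known group $J=J(X,\zeta)\in[m]$ and a known feature vector $x=x(X,\zeta)\in\mathbb R^D$, where $D\ge2$ and $\|x\|_2\le U$.

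Fix $\epsilon\in[0,1]$. We call the features *valid* if there are fixed vectors $u_1,\dots,u_m$ of norm at most $U$ such that, for every input $X$ that occurs and every $\zeta\in\mathcal Z$,

$$\big|u_J^\top x-\ell\cdot(z(X)-\zeta)\big|\le\epsilon\quad\text{for some }\ell\in[1,2L].\tag{1}$$

The factor $\ell$ may depend on $X$ and $\zeta$.

The forecaster starts from $V_J=U^{-2}I_D$, $h_J=0$, and $\Omega_J=0$. To *train* on an input $X$ with label $C\in\{0,1\}$, it chooses a *forecast* $\zeta\in\mathcal Z$ without looking at $C$. Then it sets $q=\mu(\zeta)$ and $\omega=|C-q|$, and updates

$$V_J\leftarrow V_J+\omega xx^\top,\qquad h_J\leftarrow h_J+(C-q)x,\qquad\Omega_J\leftarrow\Omega_J+\omega .$$

The forecast is chosen to control the potential

$$P=\sum_{J=1}^m\det(U^2V_J)^{-1/2}\exp\Big(\tfrac12\|h_J\|^2_{V_J^{-1}}\Big).$$

Let $P^c(\zeta)$ be the potential after an update with forecast $\zeta$ and label $c$, and let $\Phi=P^1-P^0$. If $\Phi(-b)\le0$, the forecast is $-b$. Otherwise, if $\Phi(b)\ge0$, it is $b$. Otherwise $\Phi$ changes sign between two adjacent grid points, and the forecast is drawn from these two so that $\mathbb E\,\Phi(\zeta)=0$.

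The *radius* of a pair $(X,\zeta)$ is

$$\rho(X,\zeta)=c_J\|x\|_{V_J^{-1}}+\epsilon,\qquad c_J=144LB\sqrt{D\iota+\epsilon^2\Omega_J}.$$

Lemma 3 shows that $|z(X)-\zeta|\le\rho(X,\zeta)$ with high probability.

### 3.4 Coarse Compliance Estimation

A coarse stage has a forecaster with $b=B$ whose inputs are actions. If $\zeta$ lies in block $j$, then $J$ is the group of that block and

$$x(a,\zeta)=\big(a,\ \mathbf e_j\otimes p_j(\zeta)\big)\in\mathbb R^{(k+1)d}.$$

We set $\epsilon=L\eta H$ for $\beta<\infty$ and $\epsilon=\eta/n$ for $\beta=\infty$. The survivors are classified as follows.

* Action $a$ is *settled* if $\rho(a,\zeta)\le\min\{1,\Delta/(3\dot\mu(\zeta))\}$ for some $\zeta\in\mathcal Z$. Its new estimate is $\hat g(a)=\mu(\zeta)$.
* For $\beta<\infty$, an unsettled action $a$ is *localized* if $\rho(a,\zeta)\le H$ for some $\zeta\in\mathcal Z$. Its *proxy* $\hat z$ is the point of $[\zeta-H,\zeta+H]\cap[-B,B]$ for which $\mu(\hat z)$ is closest to the estimate $\hat g(a)$ of the previous level.

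If some survivor is neither settled nor localized, the stage claims the round, proposes that action, and trains on it with label $C_t$. Otherwise the localized actions go to the fine stage. For $\beta=\infty$, there is no fine stage.

### 3.5 Fine Compliance Estimation

A fine stage splits each block into as few equal *bins* of length at most $(\eta\Delta)^{1/\beta}$ as possible. Each bin $I$ has $T=\lceil4k\iota/\Delta^2\rceil$ *stencils*. A stencil is an initially empty list of samples $(a_s,\hat z_s,C_s)$ with $\hat z_s\in I$. We write

$$p_s=p_I(\hat z_s),\qquad y_s=C_s-\mu(\hat z_s),\qquad W=(\eta\Delta/U)^2I_k+\sum_sp_sp_s^\top .$$

Take a localized action $a$ whose proxy $\hat z$ lies in bin $I$ of block $j$, and let $p=p_I(\hat z)$. A stencil of $I$ *covers* $a$ if $\|p\|_{W^{-1}}\le1$. In this case, we define weights $\lambda_s=p^\top W^{-1}p_s$ and a vector $v=a-\sum_s\lambda_sa_s$.

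The stage has its own forecaster, with $b=1$ and $\epsilon=6L^2\eta\Delta$. An input $X$ consists of $(a,\hat z)$ and a covering stencil, *without the outcomes* $C_s$. Its group is that of block $j$ and its features are

$$x(X,\zeta)=6\Big(\dot\mu(\xi_j)\,v/\iota,\ \big(\tfrac12-\mu(\zeta)\big)\mathbf e_j\Big)\in\mathbb R^{2d}.$$

The stage follows the first rule that applies.

1. **Store.** Suppose that a localized action is not covered by some stencil of its bin. Claim the round, propose the action, and add the sample to that stencil.
2. **Compare.** Suppose that some input $X$ has $\rho(X,\zeta)>\Delta/\iota$ for all $\zeta\in\mathcal Z$. Claim the round and propose its action. Train on $X$ with a Bernoulli label of mean
$$\tfrac12+\big(C_t-\mu(\hat z)-\textstyle\sum_s\lambda_sy_s\big)/\iota,$$
and then empty the stencil.
3. **Predict.** Now every input $X$ has a point $\zeta_X$ with $\rho(X,\zeta_X)\le\Delta/\iota$. For each localized action, average over its $T$ inputs,
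$$\hat g(a)=\mu(\hat z)+\frac1T\sum_X\Big[\iota\big(\mu(\zeta_X)-\tfrac12\big)+\sum_s\lambda_sy_s\Big],\tag{2}$$
and clip the result to $[0,1]$.

## 4 ANALYSIS

Let $d_\beta=d$ for $\beta\ge3/2$ and $d_\beta=d^{(2\beta-1)/(4\beta-4)}$ for $1<\beta<3/2$.

**Theorem 1.** *For every $\beta\in(1,\infty]$ and every sequence of action sets, the regret of* `CompElim` *is*

$$R(n)=\tilde O\Big(d_\beta\sqrt n+d^{\frac1{4\beta+2}}n^{\frac{\beta+1}{2\beta+1}}+\kappa d_\beta^2\Big).$$

*For $\beta=\infty$, this is $\tilde O(d\sqrt n+\kappa d^2)$, and the action sets may also be chosen adaptively.*

Proof. See Appendix A. □

**Theorem 2.** *Let $1<\beta<\infty$, $B\ge1$, $L\ge3$, $S\ge5$, $\sigma\ge1/2$, $d\ge3$, and $n\ge d^2$. For every algorithm, there is an instance with a single fixed action set on which*

$$R(n)\ge c_\beta\Big(d\sqrt n+(d/\log n)^{\frac1{4\beta+2}}n^{\frac{\beta+1}{2\beta+1}}\Big),$$

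*where $c_\beta>0$ depends only on $\beta$.*

Proof. See Appendix B. □

Fix $B$, $L$, $S$, and $\sigma$. For $\beta\ge3/2$, the bounds match up to logarithmic factors for all $n\ge d^2$, because then $d^2\le d\sqrt n$. For $1<\beta<3/2$, they match once $n$ exceeds a polynomial in $d$. For fixed $\beta$, the number of arithmetic operations of `CompElim` is polynomial in $n$, $d$, $\kappa$, $L$, $\log S$, and $\max_t|\mathcal A_t|$. The bound is vacuous unless $\kappa\le n$.

The middle term is the price of the link. With $M$ bins, learning the link costs $\sqrt{Mn}$. The approximation error $M^{-\beta}$ is amplified by $\sqrt d$ when it passes through the estimate of $\psi_*$, which costs $\sqrt d\,M^{-\beta}n$. The best choice is $M=(dn)^{1/(2\beta+1)}$. Theorem 2 shows that the amplification cannot be avoided.

For the logistic link, Theorem 1 replaces $\tilde O(\kappa^2d\sqrt n)+\tau$ with $\tilde O(d\sqrt n+\kappa d^2)$. An improvement of this kind through [9] was anticipated in [15]. Our main contribution is the case of finite $\beta$.

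The proofs borrow several ideas. The forecaster is a form of defensive forecasting [19], with the two-point randomization of Foster [10]. Its potential combines the Gaussian mixture in [1] with an inequality of Bercu and Touati [6]. Calibrated and multiaccurate forecasts were used to learn single-index models in [11], and online predictions were converted into confidence sets in [2]. Corrections around a pilot estimate appear in [5, 12], and removing a smooth nuisance by differencing is classical [21]. The lower bound combines an equal-value construction from pricing [14] with the nearly orthogonal features used for misspecified linear models [8, 17].

The key new step is the fine stage. A stored outcome may be reused in many predictions, but it is discarded as soon as it influences the decisions of its own stage. This lets us learn $\psi_*$ adaptively, while each bin needs only $\tilde O(\Delta^{-2})$ stored samples at any time.

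## 5 CONCLUSIONS

We characterized the minimax regret of non-compliant bandits with an unknown link of smoothness $\beta\ge3/2$, and its leading term for all $\beta>1$. Several questions remain. We do not know whether $d_\beta$ can be replaced with $d$ for $\beta<3/2$, or whether the same rate holds for adaptively chosen action sets when $\beta<\infty$. We do not claim that the additive term $\kappa d^2$ is optimal. Finally, the constants in `CompElim` are large and we have not evaluated it empirically.

## A PROOF OF THEOREM 1

The numbers of levels, blocks, and bins, as well as $U$, $1/\eta$, and $1/\Delta$, are at most polynomial in $n,d,\kappa,L,S,\iota$. For large $K$, their logarithms are therefore arbitrarily small multiples of $\iota$. In addition, $\iota$ exceeds $k+1$ and any given constant. We use these facts without further comment. Note also that

$$md^2=\tilde O(d^2+d/H)=\tilde O(d_\beta^2).$$

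Let $I$ be a block or a bin. A Taylor expansion at its left endpoint gives a vector $\vartheta_I\in\mathbb R^k$ such that, for $\zeta\in I$,

$$|\gamma(\zeta)-\vartheta_I^\top p_I(\zeta)|\le\begin{cases}L|I|^\beta,&\beta<\infty,\\ (L|I|)^k,&\beta=\infty.\end{cases}\tag{3}$$

Since $\gamma$ takes a value in $[-S,S]$, all entries of $\vartheta_I$ are at most $S+2BL$ in absolute value.

We call a stage *correct* if its outputs satisfy the following in all rounds:

* Each new estimate $\hat g$ has $|\hat g(a)-g(a)|\le\Delta$.
* Each proxy has $|\hat z-z(a)|\le2H$ and $|\mu(\hat z)-g(a)|\le2\Delta$.
* Each estimate $\hat f$ has $|\hat f(a)-f(a)|\le w(a)$.

For each stage, we bound its number of claims and the probability that it is the first incorrect stage.

**Coarse stage.** Let $u_J$ consist of $\psi_*$ followed by the vectors $-\vartheta_j$ of the blocks in group $J$, padded with zeros if needed. Then $\|u_J\|_2\le U$ and $\|x\|_2\le\sqrt{k+1}\le U$. By (3), $u_J^\top x(a,\zeta)$ is within $\epsilon$ of $\gamma(z(a))-\gamma(\zeta)$. This uses $H^\beta\le H^{1+\nu}=\eta H$ for $\beta<\infty$ and $2^{-k}\le\eta/n$ for $\beta=\infty$. Thus (1) holds by the mean value theorem.

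By Lemma 3(a), $|z(a)-\zeta|\le\rho(a,\zeta)$ holds throughout, except with probability $(m+1)e^{-\iota}$. For a settled action, this gives

$$|g(a)-\mu(\zeta)|\le e\,\dot\mu(\zeta)\rho(a,\zeta)\le\Delta.$$

For a localized action, $z(a)$ lies in the interval from which $\hat z$ is chosen, and so $|\hat z-z(a)|\le2H$. If the earlier stages are correct, the previous estimate has error at most $2\Delta$. Projecting it on an interval that contains $g(a)$ does not increase the error. Hence the stage is correct.

Now consider a claim with forecast $\zeta$ and radius $\rho$. We have $\rho>\min\{1,\Delta/(3\dot\mu(\zeta))\}\ge\Delta\ge1/n$, and also $\rho>H$ when $\beta<\infty$. Thus Lemma 3(b) applies, with $\varrho=H$ for $\beta<\infty$ and $\varrho=1/n$ for $\beta=\infty$, because $\epsilon/\varrho\le L\eta$ and $D\le\iota d$. Since $\omega\ge\dot\mu(\zeta)\ge1/\kappa$, each claim has

$$\omega\min\{1,\rho^2\}\ge\min\{1/\kappa,\ 4\Delta^2/9\}.$$

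So the number of claims is

$$\tilde O\big(d_\beta^2(\kappa+\Delta^{-2})\big).\tag{4}$$

**Fine stage: number of claims.** Each stored sample at least doubles $\det W$. Thus a stencil holds at most $k\log_2(1+nkU^2/(\eta\Delta)^2)\le\iota$ samples. For a covering stencil, $\sum_s\lambda_s^2\le\|p\|_{W^{-1}}^2\le1$ and $p-\sum_s\lambda_sp_s=(\eta\Delta/U)^2W^{-1}p$. Therefore,

$$\sum_s|\lambda_s|\le\sqrt\iota,\qquad\Big\|p-\sum_s\lambda_sp_s\Big\|_2\le\eta\Delta/U.\tag{5}$$

Since $1+\sqrt\iota\le\iota/5$, the label mean in rule 2 lies in $[0.3,0.7]$, and $\|x\|_2\le4\le U$.

Lemma 3(b) applies with $\varrho=\Delta/\iota$, because $\epsilon/\varrho=6/(LB\iota\sqrt d)$ and $D=2d$. Since $\omega\ge\mu(-1)>1/4$, rule 2 is used $N_2=\tilde O(d_\beta^2/\Delta^2)$ times. Each use removes at most $\iota$ samples, so rule 1 is used at most $\iota(N_2+T\cdot\#\text{bins})$ times. There are $O(B/H+B(\eta\Delta)^{-1/\beta})$ bins. Hence the number of claims is

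$$\tilde O\big(d_\beta^2\,\Delta^{-2}+d^{\frac1{2\beta}}\Delta^{-2-\frac1\beta}\big).\tag{6}$$

**Fine stage: independence.** Give each stage its own independent random variables for every round. Use them to generate the feedback and the internal coins in the rounds that it claims. This does not change the law of the process.

The action sets are fixed and no stage uses the data of a later stage. Thus the rounds that reach a given stage, together with their survivors and proxies, are determined by the variables of the earlier stages. We condition on all of these variables and assume that the earlier stages are correct.

Let $\mathcal F_t$ be generated by the coins that this stage used before round $t$ and by the outcomes that it read in rule 2 before round $t$. The choice of the rule, action, and stencil in round $t$ is $\mathcal F_t$-measurable, because the values in (2) are passed only to later stages. In particular, $\mathcal F_t$ determines which samples are currently stored, and it is generated without reading their outcomes. Therefore, given $\mathcal F_t$, the stored outcomes are independent with $C_s\sim\mathrm{Ber}(g(a_s))$.

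For an input $X$, define

$$\bar y=g(a)-\mu(\hat z),\qquad\bar y_s=g(a_s)-\mu(\hat z_s),\qquad\chi_X=\bar y-\sum_s\lambda_s\bar y_s.$$

Given $\mathcal F_t$ and the forecast, the label in rule 2 is Bernoulli with mean $\frac12+\chi_X/\iota\in[0.3,0.7]$. We let $z(X)\in[-1,1]$ be the log-odds of this mean.

**Fine stage: validity.** Let $\alpha=\dot\mu/\dot\gamma$ and $\alpha_j=\alpha(\xi_j)\le1/4$. By Cauchy's mean value theorem,

$$\bar y=\alpha(\xi)\big(a^\top\psi_*-\gamma(\hat z)\big)$$

for some $\xi$ between $z(a)$ and $\hat z$. Then $|\xi-\xi_j|\le3H$. Since $\dot\gamma\ge1$ is $\nu$-Hölder with constant $L$,

$$|\log\alpha(\xi)-\log\alpha_j|\le3H+L(3H)^\nu\le6L\eta\le1 ,$$

and thus $|\alpha_j/\alpha(\xi)-1|\le12L\eta$. We combine this with $|\bar y|\le2\Delta$ and (3), and get

$$\big|\bar y-\alpha_j(a^\top\psi_*-\vartheta_I^\top p)\big|\le25L\eta\Delta .$$

The same bound holds for every sample in the stencil, with the same $\alpha_j$ and $\vartheta_I$. By (5) and $\|\vartheta_I\|_2\le U$, the polynomial parts nearly cancel in $\chi_X$,

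$$|\chi_X-\alpha_jv^\top\psi_*|\le25L\eta\Delta(1+\sqrt\iota)+\eta\Delta\le L\iota\eta\Delta.\tag{7}$$

Let $u_J$ consist of $\psi_*$ followed by the slopes $\dot\gamma(\xi_j)$ of the blocks in group $J$. Then $\|u_J\|_2\le U$ and

$$u_J^\top x(X,\zeta)=6\dot\gamma(\xi_j)\big(\tfrac12+\alpha_jv^\top\psi_*/\iota-\mu(\zeta)\big).$$

By (7), this is within $6L^2\eta\Delta=\epsilon$ of $6\dot\gamma(\xi_j)(\mu(z(X))-\mu(\zeta))$. Since $\dot\mu\in[1/6,1/4]$ on $[-1,1]$, condition (1) holds. By Lemma 3(a), except with probability $(m+1)e^{-\iota}$, every use of rule 3 has

$$\big|\iota\big(\mu(\zeta_X)-\tfrac12\big)-\chi_X\big|\le\Delta/4.\tag{8}$$

**Fine stage: accuracy.** By (8), the error of (2) is at most $\Delta/4+|p^\top E|$, where

$$E=\frac1T\sum_{l=1}^TW_l^{-1}\sum_{s\in\text{stencil }l}p_s\big(C_s-g(a_s)\big)$$

and $l$ ranges over the stencils of the bin. Let $\Sigma=\frac1T\sum_lW_l^{-1}$. All stencils cover $a$, and so $\|p\|_\Sigma\le1$.

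Given $\mathcal F_t$, each coordinate of $\Sigma^{-1/2}E$ is a linear combination of independent centered Bernoulli variables. Its squared coefficients sum to at most $1/T$, because $\sum_sp_sp_s^\top\preceq W_l$ in each stencil. By Hoeffding's inequality, its absolute value exceeds $\sqrt{\iota/T}$ with probability at most $2e^{-2\iota}$. We take a union bound over rounds, bins, and the $k$ coordinates. Outside of this event, for all actions at once,

$$|p^\top E|\le\|p\|_\Sigma\,\|\Sigma^{-1/2}E\|_2\le\sqrt{k\iota/T}\le\Delta/2.$$

Hence the stage is correct.

**Reward stage.** Theorem 2 of [1] states that, with probability at least $1-e^{-\iota}$,

$$\|\hat\theta-\theta_*\|_G\le1+\sigma\sqrt{2\iota+\log\det(S^2G)}$$

at all times. The right-hand side is at most $c_\theta$, and so the stage is correct on this event.

When the earlier stages are correct, each claim has $g(A_t)w(A_t)>\Delta$, and thus $g(A_t)w(A_t)^2>\Delta^2$. By Lemma 4, the sum over all claims satisfies

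$$\mathbb E\sum_tg(A_t)w(A_t)^2=\mathbb E\sum_tC_tw(A_t)^2\le2c_\theta^2d\iota .$$

So the expected number of claims, counted on the event that the earlier stages are correct, is $\tilde O(d^2/\Delta^2)$.

**Regret.** By a union bound, all stages are correct with probability at least $1-1/n$. The complement adds at most $1$ to the regret. On this event, each elimination step has

$$|\hat g(a)\hat f(a)-r(a)|\le\hat g(a)w(a)+f(a)|\hat g(a)-g(a)|\le3\Delta .$$

Thus an optimal action always survives, and all survivors are $12\Delta$-optimal. A round claimed at accuracy $\Delta$ has regret at most $24\Delta$. A round that is never claimed has regret at most $12/\sqrt n$.

Each stage makes at most $n$ claims. For any $Q>0$ and $s\ge1$,

$$\Delta\min\{n,Q\Delta^{-s}\}\le Q^{1/s}n^{1-1/s}.$$

We apply this to (4), (6), and the reward stage, with $(Q,s)=(d_\beta^2,2)$ and $(Q,s)=(d^{1/(2\beta)},2+1/\beta)$. This gives the first two terms of the theorem, and the remaining part of (4) gives the third. The sum over levels adds a logarithmic factor.

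Only the fine stage used that the action sets are fixed in advance, and it is absent for $\beta=\infty$. This completes the proof.

## B PROOF OF THEOREM 2

It suffices to prove the two terms separately.

**Reward model.** Theorem 24.2 of [16] concerns linear bandits on the unit ball of $\mathbb R^{d'}$ with standard Gaussian noise and $d'\le2n$. It states that every algorithm has regret at least $d'\sqrt n/(16\sqrt3)$ for some parameter $\theta'$ with $\|\theta'\|_2^2=d'^2/(48n)$.

Take $d'=d-1$. Our actions are the zero vector and the vectors $(1,x)/\sqrt2$, where $x$ ranges over a fine net of the ball that contains $0$. Let $\theta_*=(1,\theta')/\sqrt2$, $\psi_*=0$, and $\gamma(z)=z$, and let the reward noise be $\mathcal N(0,1/4)$. A non-compliant nonzero action is replaced with the zero vector, and the zero vector with $(1,0)/\sqrt2$.

The replacements reveal nothing about $\theta'$, and $r((1,x)/\sqrt2)=(1+x^\top\theta')/4$. So any algorithm for this problem can be simulated in the linear bandit, with at most four times the regret plus an arbitrarily small discretization error. This gives $R(n)=\Omega(d\sqrt n)$.

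**Compliance model.** For a small constant $c=c(\beta)\le1$, let

$$\varsigma=\min\Big\{1,\sqrt{\tfrac{6\log n}{d-2}}\Big\},\qquad N=\big\lfloor c\,(n/\varsigma^2)^{\frac1{2\beta+1}}\big\rfloor,\qquad\Delta=\tfrac12\sqrt{N/n}.$$

Then $N\le(nd)^{1/3}\le n$ and $\varsigma\Delta N^\beta\le c$. If $N<2$, then $n$ is bounded in terms of $\beta$ and the first part already proves the theorem. So let $N\ge2$.

There are unit vectors $v_1,\dots,v_N\in\mathbb R^{d-2}$ with $|v_i^\top v_j|\le\varsigma$ for $i\ne j$. This is trivial for $\varsigma=1$. Otherwise, take normalized random sign vectors. By Hoeffding's inequality, each pair fails with probability at most $2n^{-3}$, and a union bound applies.

For $j\in[N]$, define

$$z_j=\frac j{2N},\qquad f_j=\frac1{2\mu(z_j)}\in[\tfrac12,1],\qquad a_j=\tfrac12(z_j,f_j,v_j).$$

The action set is $\{a_1,\dots,a_N\}$ and $\theta_*=(0,2,0)$, so that $f(a_j)=f_j$. A non-compliant $a_j$ is replaced with the next action in cyclic order. The rewards have the same law in all instances below.

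Instance $0$ has $\psi_0=(4,0,0)$ and $\gamma_0(z)=2z$. Then $z(a_j)=z_j$ and $r(a_j)=1/2$ for all $j$. Now fix a smooth function $\varphi$ supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$. Instance $i\in[N]$ has

$$\psi_i=(4,0,2\Delta v_i),\qquad\gamma_i(z)=2z+\Delta\sum_{j\ne i}v_i^\top v_j\,\varphi\big(2N(z-z_j)\big).$$

We have $\|\psi_i\|_2\le5$. The bumps have disjoint supports, so for $l\le k$ the $l$-th derivative of $\gamma_i-\gamma_0$ is $O_\beta(\varsigma\Delta N^l)$. For $l\le k-1$, this is $O_\beta(c)$. Moreover,

$$|\gamma_i^{(k-1)}(y)-\gamma_i^{(k-1)}(z)|=O_\beta\big(\varsigma\Delta N^{k-1}\min\{1,N|y-z|\}\big)=O_\beta\big(c\,|y-z|^{\beta-k+1}\big).$$

For small $c$, the link $\gamma_i$ therefore satisfies $1\le\dot\gamma_i\le3$ and has smoothness $\beta$ with $L=3$.

For $j\ne i$, we have $a_j^\top\psi_i=2z_j+\Delta v_i^\top v_j=\gamma_i(z_j)$. Thus $z(a_j)=z_j$, exactly as in instance $0$. In contrast, $a_i^\top\psi_i=\gamma_i(z_i)+\Delta$. Thus $z(a_i)-z_i\in[\Delta/3,\Delta]$ and $z(a_i)\le1$. So $a_i$ is optimal, with a gap of at least $\dot\mu(1)\Delta/6\ge\Delta/32$.

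Let $T_i$ be the number of proposals of $a_i$, and choose $i$ with $\mathbb E_0T_i\le n/N$. Two Bernoulli laws whose log-odds differ by at most $\Delta$ have KL divergence at most $\Delta^2/8$. By the chain rule, the divergence between the laws of the history in instances $0$ and $i$ is at most $n\Delta^2/(8N)=1/32$. Pinsker's inequality gives $\mathbb E_iT_i\le n/N+n/8\le5n/8$. Therefore, in instance $i$,

$$R(n)\ge\frac{3n}8\cdot\frac\Delta{32}=\frac3{512}\sqrt{Nn}.$$

The claim follows from the definition of $N$ and $\varsigma^{-2}\ge d/(18\log n)$.

## C TECHNICAL LEMMAS

**Lemma 3.** *Let the forecaster be trained at most $n$ times on adaptively chosen inputs, and let $\iota\ge\max\{\log(em),\log(1+nU^4)\}$.*

*(a) Suppose that the features are valid and that each label is $\mathrm{Ber}(\mu(z(X)))$ given the past, the input, and the forecast. Then, with probability at least $1-(m+1)e^{-\iota}$, we have $|z(X)-\zeta|\le\rho(X,\zeta)$ at all times, for all inputs $X$ that occur and all $\zeta\in\mathcal Z$.*

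*(b) Let $\omega_s$ be the weight in training step $s$, and let $\rho_s$ be the radius of its input and forecast before the update. Suppose that $\rho_s\ge\varrho$ for all $s$, where $\varrho\le1$ and $\epsilon\le\varrho/(512LB\sqrt{D\iota})$. Then, surely,*

$$\sum_s\omega_s\min\{1,\rho_s^2\}\le2^{18}L^2B^2mD^2\iota^2.$$

Proof. We prove (a) in three steps and then prove (b).

*Step 1: The potential stays small.* A Gaussian integral shows that the $J$-th term of $P$ equals

$$\mathbb E_{u\sim\mathcal N(0,U^2I_D)}\exp\Big(\sum_{s}(C_s-q_s)u^\top x_s-\tfrac12\omega_s(u^\top x_s)^2\Big),$$

where the sum is over the updates of group $J$.

Let $C\sim\mathrm{Ber}(q)$, $y\in\mathbb R$, and $F=y(C-q)$. Then $y^2|C-q|=F^2+\mathbb EF^2$. For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$, because the derivative of $\log(1+x+x^2/2)-x+x^2/2$ has the sign of $x$. Hence

$$\mathbb E\exp\big(F-\tfrac12y^2|C-q|\big)\le\big(1+\tfrac12\mathbb EF^2\big)e^{-\mathbb EF^2/2}\le1 .$$

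It follows that $qP^1(\zeta)+(1-q)P^0(\zeta)\le P$ for $q=\mu(\zeta)$. Since $\min\{q,1-q\}\ge1/\kappa$, it also follows that $|\Phi(\zeta)|\le\kappa P$.

Let $g=\mu(z(X))$ be the true mean of the label. The expected potential after the update is at most $P+\mathbb E[(g-\mu(\zeta))\Phi(\zeta)]$. The last term is nonpositive in the two endpoint cases. In the randomized case, $\mathbb E\,\Phi(\zeta)=0$, so we may replace $g$ with the value of $\mu$ at either of the two grid points. The term is then at most $\kappa P/(4\kappa n)\le P/n$.

Thus $(1+1/n)^{-s}P$ is a supermartingale in the number of updates $s$, and it starts at $m$. By Ville's inequality, except with probability $e^{-\iota}$, we always have $P\le em\,e^\iota\le e^{2\iota}$. Since $\log\det(U^2V_J)\le D\iota$, this gives

$$\|h_J\|^2_{V_J^{-1}}\le4\iota+D\iota\le3D\iota.\tag{9}$$

*Step 2: Forecast errors correlate with $u_J$.* Fix a training step and condition on its input and forecast. Let $\delta=z(X)-\zeta$, $\Theta=\tanh(\delta/2)$, and $o=u_J^\top x$. A direct calculation gives

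$$\bar\omega:=\mathbb E\,\omega=g(1-q)+q(1-g),\qquad\mathbb E[C-q]=\bar\omega\,\Theta .$$

Since $|\delta|\le2B$, we have $|\delta|/(4B)\le|\Theta|\le|\delta|/2$.

If $|o|>2\epsilon$, then (1) shows that $\delta$ has the sign of $o$ and that $|\delta|\ge|o|/(4L)$. If $|o|\le2\epsilon$, then $|\delta|\le3\epsilon$ and $o\Theta\ge-3\epsilon^2$. In both cases,

$$o\,\Theta\ge\frac{o^2}{16LB}-4\epsilon^2 .$$

Let $y=o/(64LB)$. Then $|y|\le1/8$ by (1), and $y\Theta\ge4y^2-\epsilon^2/16$. Define

$$Z=\omega\big(y^2-\epsilon^2/4\big)-y(C-q).$$

We have $|Z|\le\omega(\frac98|y|+\epsilon^2/4)\le1$. Therefore,

$$\mathbb EZ\le-\bar\omega\big(3y^2+\tfrac3{16}\epsilon^2\big),\qquad\mathbb EZ^2\le\bar\omega\big(3y^2+\tfrac18\epsilon^2\big),$$

and $\mathbb Ee^Z\le1+\mathbb EZ+\mathbb EZ^2\le1$. By Ville's inequality and a union bound, except with probability $me^{-\iota}$, the sum of the $Z_s$ within each group never exceeds $\iota$.

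*Step 3: Combining the bounds.* Let $\Lambda=\|u_J\|_{V_J}/(64LB)$. By Step 2 and the Cauchy-Schwarz inequality,

$$\Lambda^2\le1+\sum_s\omega_sy_s^2\le2\iota+\tfrac14\epsilon^2\Omega_J+\Lambda\|h_J\|_{V_J^{-1}} .$$

With (9), this gives $\Lambda^2\le3D\iota+4\iota+\epsilon^2\Omega_J/2\le5(D\iota+\epsilon^2\Omega_J)$. Hence $\|u_J\|_{V_J}\le c_J$. By (1),

$$|z(X)-\zeta|\le|u_J^\top x|+\epsilon\le\rho(X,\zeta),$$

which proves (a).

For (b), note that $c_J\ge1$ is nondecreasing over time and that

$$\omega_s\min\{1,\rho_s^2\}\le2c_J^2\min\big\{1,\omega_s\|x_s\|^2_{V_J^{-1}}\big\}+2\epsilon^2\omega_s.$$

We apply Lemma 4 to the vectors $\sqrt{\omega_s}\,x_s$ in each group. With $\Omega=\sum_s\omega_s$, we get

$$\sum_s\omega_s\min\{1,\rho_s^2\}\le2^{17}L^2B^2D\iota\,(mD\iota+\epsilon^2\Omega)\le2^{17}L^2B^2mD^2\iota^2+\tfrac12\varrho^2\Omega .$$

The last term is at most half of the left-hand side. Rearranging proves (b). □

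**Lemma 4** (Lemma 11 in [1]). *Let $V_0$ be positive definite and $V_s=V_{s-1}+x_sx_s^\top$. Then*

$$\sum_{s=1}^N\min\big\{1,\|x_s\|^2_{V_{s-1}^{-1}}\big\}\le2\log\frac{\det V_N}{\det V_0}.$$
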